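\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bag}{\mathcal{B}}
\newcommand{\hyps}{\mathcal{H}}
\newcommand{\popl}{\mathcal{L}}
\newcommand{\empl}{\widehat{\mathcal{L}}}
\newcommand{\rad}{\mathfrak{R}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\tL}{\widetilde{\ell}}
\newcommand{\easyllp}{\textsc{EasyLLP}}

\title{An Easy Proof for Easy Learning from Label Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

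\begin{document}
\maketitle

\begin{abstract}
In Learning from Label Proportions (LLP), training instances come in bags, and
the learner sees only the fraction of positive labels in each bag. The main
learning guarantee for the \easyllp\ method of \citet{easy} bounds the uniform
deviation of its debiased empirical risk by instance level Rademacher
complexities. We give a short proof of this bound, with the same constants. The
proof splits the empirical risk into four terms. Two are handled by one
elementary symmetrization lemma, and the other two by moments of a binomial
variable. The only outside result it uses is McDiarmid's inequality. The
argument also closes a gap: we show that an intermediate inequality of the
original proof is false, although the theorem is true.
\end{abstract}

\section{Introduction}

A supervised learner estimates the risk of a model by averaging its loss over
labeled examples. In Learning from Label Proportions (LLP) this average cannot be
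computed, because the examples are grouped into \emph{bags} and only the mean
label of each bag is disclosed. Data of this kind arise when votes are tallied by
district, or when ad conversions are reported in aggregate to protect users.

For i.i.d.\ bags, \citet{easy} proposed \easyllp, a linear correction that turns
any loss into an unbiased estimate of the instance level risk. Their main
learning guarantee, Theorem~4.2 in that paper,\footnote{All references to the
statements and proofs of \citet{easy} are to the arXiv version of February 2023.}
says that the estimate is accurate uniformly over a hypothesis class. It thus
justifies Empirical Risk Minimization (ERM) with the corrected loss. For $n$ bags
of size $k$, the bound involves the Rademacher complexity at the full sample size
$nk$, multiplied by roughly $\sqrt{k}$.

The difficulty is that the $nk$ corrected losses are dependent, since all members
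of a bag share one label proportion. We deal with this by treating the label
proportion as a weight on the \emph{centered} average of its bag. Symmetrizing
over bags removes the weight. What is left is a centered sum over independent
instances, and the same symmetrization applies again.

\paragraph{Main contributions.}
\begin{enumerate}
\item We prove the ERM guarantee of \citet{easy} from the definition of the
estimator, for every $n$, $k$ and confidence level, and with the original
constants (Theorem~\ref{thm:erm}). The proof needs no surrogate labels, no union
bound over bags, and no contraction lemma for Lipschitz maps.
\item We show that the symmetrization step of the original proof, and the bound
in expectation derived from it, fail for a class of two constant classifiers
(Proposition~\ref{prop:gap}).
\item As a by-product, we recover the variance bounds of \citet{easy} with
explicit constants (Theorem~\ref{thm:var}). The ERM proof does not use them.
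\end{enumerate}

\paragraph{Related work.}
Instance level guarantees for LLP were obtained by \citet{quadrianto} for
conditional exponential models, and by \citet{scott} through a reduction to
learning with label noise. The work closest to ours is \citet{easy}. Besides the
estimator and the statements, we take two ideas from it: truncating atypical
label proportions, and applying McDiarmid's inequality to individual examples.
We know of no other proof of their ERM bound.

Later papers prove different bounds. \citet{li} obtain optimistic rates for
\easyllp\ with the zero-one loss over VC classes. \citet{nearly}, for the square
loss, and \citet{applebaum}, for general losses, improve the dependence on $k$ by
designing new estimators in which the bag sums are centered. Their results for
general hypothesis classes assume that the class is finite. We borrow their
centering, but use it only in the analysis. Up to truncation, our term $T_2$
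below is the random part of the estimator of \citet{applebaum}. \citet{chen}
treat infinite classes in a model that includes LLP, by proving a uniform
Hanson--Wright inequality. Their bound concerns a centered estimator and a
different complexity measure. \citet{ma} give a Rademacher bound for a bag level
moment matching risk.

Symmetrization and the contraction principle for scalar weights are classical
\citep[Chapters~4 and~6]{ledoux}. Lemma~\ref{lem:sym} combines the two, and we
include its proof.

\section{Setup and Notation}

Let $\cD$ be a distribution on $\cX\times\{0,1\}$, let $(x,y)\sim\cD$, and put
$p=\PP(y=1)$. We write $[n]=\{1,\dots,n\}$. The sample consists of $N=nk$
independent draws $(x_{ij},y_{ij})$ from $\cD$, with $i\in[n]$ and $j\in[k]$. The
learner sees the bags $\bag_i=(x_{i1},\dots,x_{ik})$ and the label proportions
$\alpha_i=\frac1k\sum_j y_{ij}$. When only one bag is involved we drop the
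index~$i$.

We fix a set $\hyps$ of hypotheses $h\colon\cX\to\widehat{\mathcal{Y}}$ and a loss
$\ell\colon\widehat{\mathcal{Y}}\times\{0,1\}\to[0,B]$.\footnote{\citet{easy}
write only $\sup\ell\le B$. A lower bound must be understood, since subtracting a
constant from $\ell$ lowers $B$ and changes nothing else in their inequality. We
adopt the usual convention $\ell\ge0$, which also underlies the supervised bound
they compare with \citep[Theorem~3.3]{mohri}. By the same shift, our result holds
for any bounded real loss, with $B$ the length of an interval containing its
range.} The risk of $h$ is $\popl(h)=\E[\ell(h(x),y)]$. Suprema over $\hyps$ are
assumed measurable, and logarithms are natural. The symbols $\sigma_i$ and
$\sigma_{ij}$ denote independent uniform signs, independent of everything else.

We use the inequality of \citet{mcdiarmid} in the following form. Let $\Phi$ be a
function of $s$ independent variables that changes by at most $c$ when any one of
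them is replaced. Then, for $\eta\in(0,1]$,
\begin{equation}\label{eq:mcd}
\PP\Bigl(\Phi>\E[\Phi]+c\sqrt{\tfrac{s}{2}\log\tfrac1\eta}\,\Bigr)\le\eta .
\end{equation}

\section{Soft Label Correction}

We recall the estimator and rewrite it in two useful ways.

\begin{definition}[\citealp{easy}]
The \emph{soft label corrected} version of
$g\colon\cX\times\{0,1\}\to\mathbb{R}^q$ is
\[
\tg(x,\alpha)=\bigl(k(\alpha-p)+p\bigr)\,g(x,1)
+\bigl(k(p-\alpha)+1-p\bigr)\,g(x,0).
\]
\end{definition}

\begin{lemma}\label{lem:id}
Let $g$ be bounded. Put $m(x)=p\,g(x,1)+(1-p)\,g(x,0)$, $d(x)=g(x,1)-g(x,0)$, and
$w=k(\alpha-p)=\sum_{l}(y_l-p)$. Then, for each $j\in[k]$,
\begin{align}
\tg(x_j,\alpha)&=m(x_j)+w\,d(x_j)\label{eq:id1}\\
&=g(x_j,y_j)+d(x_j)\sum_{l\ne j}(y_l-p).\label{eq:id2}
\end{align}
In particular, $\E[\tg(x_j,\alpha)]=\E[g(x,y)]$.
\end{lemma}

\begin{proof}
The first line is the definition. The second follows from
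$g(x,y)=m(x)+(y-p)\,d(x)$. The sum over $l\ne j$ has mean zero and is independent
of $x_j$.
\end{proof}

The variance bounds of \citet[Theorem~3.6]{easy} also follow
from~\eqref{eq:id2}.\footnote{Proofs not given in the text are in
Appendix~\ref{app:proofs}.}

\begin{theorem}\label{thm:var}
Suppose $\sup_{x,y}\|g(x,y)\|^2\le M$. Write $\tg_j=\tg(x_j,\alpha)$ and
$G=\frac1k\sum_j\tg_j$. Then, for each $j\in[k]$,
\begin{align*}
\E\|G\|^2\le\E\|\tg_j\|^2&\le M+kp(1-p)\,\E\|d(x)\|^2,\\
\E\|G\|^2&\le 5M+kp(1-p)\,\|\E[d(x)]\|^2 .
\end{align*}
\end{theorem}

\section{ERM with Label Proportions}

Let $\tL(h(x),\alpha)$ be the corrected version of $g(x,y)=\ell(h(x),y)$.
\easyllp\ minimizes
\[
\empl(h)=\frac1N\sum_{i,j}\tL(h(x_{ij}),\alpha_i).
\]
By Lemma~\ref{lem:id}, $\E[\empl(h)]=\popl(h)$. The deviation between the two is
controlled by the following standard quantity.

\begin{definition}
The \emph{Rademacher complexity} of a class $\mathcal{G}$ of real functions on
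$\cX$ is
\[
\rad_N(\mathcal{G})=\frac1N\,\E\Bigl[\sup_{f\in\mathcal{G}}
\sum_{i,j}\sigma_{ij}f(x_{ij})\Bigr].
\]
For $r\in\{0,1\}$ let $\hyps_\ell^{(r)}=\{x\mapsto\ell(h(x),r):h\in\hyps\}$, and
set $R=\rad_N(\hyps_\ell^{(1)})+\rad_N(\hyps_\ell^{(0)})$.
\end{definition}

We can now state Theorem~4.2 of \citet{easy}.\footnote{We correct two misprints,
in agreement with the original proof: the statement there has $\ell$ in place of
$\tL$, and the normalizing factor in the definition of $\rad$ is on the wrong
side.}

\begin{theorem}\label{thm:erm}
Let $n,k\ge1$, $\delta\in(0,1)$ and $C_n^k=2\bigl(\sqrt{2k\log(kn)}+1\bigr)$.
With probability at least $1-\delta$,
\[
\sup_{h\in\hyps}\bigl|\popl(h)-\empl(h)\bigr|\;\le\;
\Gamma:=C_n^k\,R+\frac{4B}{n}+4B\sqrt{\frac{k\log(2/\delta)}{2n}} .
\]
\end{theorem}

\begin{corollary}
If $\widehat h$ minimizes $\empl$ over $\hyps$, then
$\popl(\widehat h)\le\inf_{h\in\hyps}\popl(h)+2\Gamma$ with probability at least
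$1-\delta$.
\end{corollary}

\begin{proof}
On the event of the theorem,
$\popl(\widehat h)\le\empl(\widehat h)+\Gamma\le\empl(h)+\Gamma
\le\popl(h)+2\Gamma$ for every $h$.
\end{proof}

\paragraph{Comparison to the original proof.}
\citet{easy} reach unbiasedness by sampling surrogate labels, computing and
inverting their bias, and then derandomizing. They obtain bounded differences
from separate Lipschitz estimates. Here both facts are read off
from~\eqref{eq:id2}. They then introduce a truncated loss, take a union bound
over the sample, and invoke Talagrand's contraction lemma. Here truncation costs
one expectation for one bag, and contraction is the remark that a convex function
on a cube is largest at a vertex.

Our one additional ingredient is centering. It replaces a step in which an
independent sign is attached to each corrected loss. That step asserts the first
inequality in the chain
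\begin{equation}\label{eq:false}
\E\Bigl[\sup_h\bigl(\popl(h)-\empl(h)\bigr)\Bigr]
\;\overset{?}{\le}\;
\frac2N\,\E\Bigl[\sup_h\sum_{i,j}\sigma_{ij}\,\tL(h(x_{ij}),\alpha_i)\Bigr]
\;\le\;C_n^k\,R+\frac{4B}{n},
\end{equation}
on which the original proof rests. Because the losses within a bag are dependent,
the step is not valid, and even the inequality between the two ends can fail.

\begin{proposition}\label{prop:gap}
Let $p=1/2$, let $\ell$ be the zero-one loss with $B=1$, and let $\hyps$ consist
of the two constant classifiers. As $k=n\to\infty$, the first expression
in~\eqref{eq:false} tends to $1/\sqrt{2\pi}$, while the other two tend to $0$.
\end{proposition}

Our proof shows that the inequality between the two ends becomes true once
$B\sqrt{k/(4n)}$ is added on the right. The theorem survives because
concentration uses only three of the four multiples of $B$ in its last term.

\section{Conclusions}

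The uniform deviation bound for \easyllp\ holds with its published constants, and
it follows from centering each bag and using one symmetrization lemma at two
levels. The proof also separates out the part of the error that comes from
fluctuations in the total number of positive labels. This part can be of order
$B\sqrt{k/n}$ for a class of just two hypotheses, and it is what the centered
estimator of \citet{applebaum} removes.

\appendix

\section{Proofs}\label{app:proofs}

The three subsections below are independent of one another.

\subsection{Proof of Theorem~\ref{thm:var}}

\begin{proof}
The sum in~\eqref{eq:id2} is centered and independent of $(x_j,y_j)$, so
\[
\E\|\tg_j\|^2=\E\|g(x,y)\|^2+(k-1)p(1-p)\,\E\|d(x)\|^2 .
\]
Together with the convexity of $\|\cdot\|^2$, this gives the first line.

For the second, let $\mu=\E[d(x)]$, $\bar g=\frac1k\sum_jg(x_j,y_j)$ and
$\xi_{jl}=(y_l-p)(d(x_j)-\mu)$. Averaging~\eqref{eq:id2} gives a decomposition in
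the style of \citet{hoeffding}:
\[
G=\Bigl(\bar g+\frac{k-1}{k}\,w\mu\Bigr)+\frac1k\sum_{j<l}(\xi_{jl}+\xi_{lj}).
\]
For $j\neq l$, integrating $\xi_{jl}$ over either example $j$ or example $l$
gives zero. Hence the terms $\xi_{jl}+\xi_{lj}$ are orthogonal to each other and
to the first bracket, which is a sum of functions of single examples. Since
$\E\|\xi_{jl}\|^2\le p(1-p)\,\E\|d(x)\|^2\le M$, they contribute at most
$k^{-2}\binom k2\,4M\le2M$ to $\E\|G\|^2$. For the first bracket, note that
$\|\bar g\|^2\le M$, $\|\mu\|\le2\sqrt M$, and
$\|\E[w\bar g]\|=\|\E[(y-p)g(x,y)]\|\le\sqrt M/2$. Expanding the square, it
contributes at most $M+2M+kp(1-p)\|\mu\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:erm}}

For a uniformly bounded family of random variables $X(h)$, $h\in\hyps$, write
\[
\Delta(X)=\E\Bigl[\sup_h\bigl(X(h)-\E[X(h)]\bigr)\Bigr].
\]
Note that $\Delta(X+Y)\le\Delta(X)+\Delta(Y)$. We need one classical fact.

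\begin{lemma}\label{lem:sym}
Let $Z_1,\dots,Z_s$ be independent, let $(f_h)_{h\in\hyps}$ be uniformly bounded
real functions, and let $c_1,\dots,c_s$ be functions with values in $[-t,t]$.
Then
\[
\Delta\Bigl(\sum_i c_i(Z_i)f_h(Z_i)\Bigr)
\le 2t\,\E\Bigl[\sup_h\sum_i\sigma_if_h(Z_i)\Bigr].
\]
\end{lemma}

\begin{proof}
Let $(Z_i')$ be an independent copy of $(Z_i)$. By Jensen's inequality, and
because swapping $Z_i$ with $Z_i'$ preserves the joint law, the left side is at
most
\[
\E\Bigl[\sup_h\sum_i\sigma_i\bigl(c_i(Z_i)f_h(Z_i)-c_i(Z_i')f_h(Z_i')\bigr)\Bigr]
\le2\,\E\Bigl[\sup_h\sum_i\sigma_ic_i(Z_i)f_h(Z_i)\Bigr].
\]
Fix the $Z_i$. The function
$a\mapsto\E_\sigma[\sup_h\sum_i\sigma_ia_if_h(Z_i)]$ is convex, so its maximum on
$[-t,t]^s$ is attained at a vertex. By the symmetry of the signs, its value at
every vertex is $t\,\E_\sigma[\sup_h\sum_i\sigma_if_h(Z_i)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
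Let $m_h$, $d_h$ and $w_i$ be as in Lemma~\ref{lem:id}, for $g(x,y)=\ell(h(x),y)$
and the $i$-th bag. Then $|d_h|\le B$. Both $m_h$ and $d_h$ combine
$\ell(h(\cdot),1)$ and $\ell(h(\cdot),0)$ with fixed coefficients in $[-1,1]$, so
each of the classes $\{m_h\}$ and $\{d_h\}$ has Rademacher complexity at
most~$R$. Set
\[
\mu_h=\E[d_h(x)],\qquad
\bar d_{ih}=\frac1k\sum_jd_h(x_{ij}),\qquad
t=\sqrt{\tfrac k2\log N},\qquad
v_i=w_i\,\mathbf{1}_{|w_i|\le t}.
\]
By~\eqref{eq:id1},
\[
\empl(h)=
\underbrace{\frac1N\sum_{i,j}m_h(x_{ij})}_{T_1}
+\underbrace{\frac1n\sum_iv_i(\bar d_{ih}-\mu_h)}_{T_2}
+\underbrace{\frac{\mu_h}{n}\sum_iv_i}_{T_3}
+\underbrace{\frac1n\sum_i(w_i-v_i)\,\bar d_{ih}}_{T_4}.
\]

\emph{Expectation.} We bound the four terms in turn.
\begin{enumerate}
\item Lemma~\ref{lem:sym}, applied to the $N$ instances with unit weights, gives
$\Delta(T_1)\le2R$.

\item Apply Lemma~\ref{lem:sym} to the $n$ independent pairs $(\bag_i,\alpha_i)$,
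with weights $v_i$. Then fix the resulting signs $\sigma_i$, and apply it to the
$N$ independent instances, giving $x_{ij}$ the constant weight $\sigma_i$:
\[
\Delta(T_2)
\le\frac{2t}{N}\,\E\Bigl[\sup_h\sum_{i,j}\sigma_i
\bigl(d_h(x_{ij})-\mu_h\bigr)\Bigr]
\le\frac{4t}{N}\,\E\Bigl[\sup_h\sum_{i,j}\sigma_{ij}\,d_h(x_{ij})\Bigr]
\le4tR .
\]

\item The $v_i$ are independent, with variance at most
$\E[w_i^2]=kp(1-p)\le k/4$. Since $|\mu_h|\le B$,
\[
\Delta(T_3)\le B\,\E\Bigl|\frac1n\sum_i\bigl(v_i-\E[v_i]\bigr)\Bigr|
\le B\sqrt{\frac{k}{4n}} .
\]

\item Inequality~\eqref{eq:mcd} for $\pm w_1$, with $s=k$, $c=1$ and $\eta=1/N$,
gives $\PP(|w_1|>t)\le2/N$. Since $|w_1|\le k$ and $|\bar d_{ih}|\le B$,
\[
\Delta(T_4)\le2B\,\E|w_1-v_1|\le2B\cdot k\cdot\frac2N=\frac{4B}{n}.
\]
\end{enumerate}
Let $\Phi=\sup_h(\empl(h)-\popl(h))$. As $\empl$ is unbiased and $2+4t=C_n^k$,
adding the four bounds yields
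\[
\E[\Phi]=\Delta(\empl)\le C_n^k\,R+\frac{4B}{n}+B\sqrt{\frac{k}{4n}} .
\]

\emph{Concentration.} Replace one example $(x_{ij},y_{ij})$.
By~\eqref{eq:id2}, its own corrected loss changes by at most $B+2(k-1)B$, and
each of the other $k-1$ corrected losses in its bag changes by at most $B$. So
every $\empl(h)$, and hence $\Phi$, changes by at most $3kB/N=3B/n$.
By~\eqref{eq:mcd} with $s=N$, with probability at least $1-\delta/2$,
\[
\Phi\le C_n^k\,R+\frac{4B}{n}+B\sqrt{\frac{k}{4n}}
+3B\sqrt{\frac{k\log(2/\delta)}{2n}}\le\Gamma,
\]
where the last step uses $\log(2/\delta)\ge\log2>1/2$.

Finally, replacing $\ell$ by $B-\ell$ reverses the sign of $\empl-\popl$ and
leaves $R$ unchanged. Thus $\sup_h(\popl(h)-\empl(h))\le\Gamma$ also holds with
probability at least $1-\delta/2$, and the theorem follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}

\begin{proof}
Here $m_h\equiv1/2=\popl(h)$ for both hypotheses, while $d_h\equiv1$ for one and
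$d_h\equiv-1$ for the other. Let $a_N=\E|\sum_{i,j}\sigma_{ij}|$. By the central
limit theorem and uniform integrability, $a_N/\sqrt N\to\sqrt{2/\pi}$. Recall
that $N=n^2$.

The variables $2y_{ij}-1$ are independent uniform signs. By~\eqref{eq:id1}, the
first expression in~\eqref{eq:false} is therefore
$\frac1n\E|\sum_iw_i|=a_N/(2n)$, which tends to $1/\sqrt{2\pi}$. The second is
\[
\frac2N\,\E\Bigl|\sum_{i,j}\sigma_{ij}w_i\Bigr|
\le\frac2N\sqrt{\frac{Nk}{4}}=\frac1{\sqrt n}.
\]
Each class $\hyps_\ell^{(r)}$ consists of the constants $0$ and $1$, so
$R=a_N/N\le1/n$. The third expression is thus at most $(C_n^n+4)/n$, which tends
to $0$.
\end{proof}

\end{document}
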